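# Tukey Depth Beyond the Centerpoint Bound: Small Nets and Deep Flats

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $3\le k<d$, every set of $n$ points in $\mathbb{R}^d$ is shown to have a $k$-flat of Tukey depth $\Omega\big(\frac{\log k}{\log\log k}\cdot\frac nd\big)$. Thus, in all sufficiently high dimensions, flats of bounded dimension beat the centerpoint bound by any prescribed constant factor. The flat contains $k$ points such that every convex set avoiding them misses that many data points. For this stronger statement, the factor $\log k/\log\log k$ cannot be improved beyond $O(\log^2 k)$.

*Keywords:* Tukey depth, centerpoints, centerflats, weak $\epsilon$-nets

## 1. Introduction

Let $S$ be a set of $n$ points in $\mathbb{R}^d$. The *Tukey depth* of a point $p$, written $\operatorname{depth}(p,S)$, is the smallest number of points of $S$ in a closed halfspace containing $p$. Rado's centerpoint theorem [15] provides a point of depth at least $n/(d+1)$, and this fraction cannot be increased.

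The same definition applies to a flat $\pi$: $\operatorname{depth}(\pi,S)$ is the smallest number of points of $S$ in a closed halfspace containing $\pi$. Equivalently, it is the depth of the image of $\pi$ when space is projected along $\pi$. Chen, Morin and Wagner [6] approximate the depth of a point by the depth of a random flat through it, and bound the probability that such a projection adds little depth. We consider the opposite question: how much depth can always be gained by projecting away only a few dimensions?

We approach this question through finite sets. Define the *joint depth* of a finite set $Q\subset\mathbb{R}^d$ as

$$\operatorname{jdepth}(Q,S)=\min\{|S\setminus K| : K\text{ is convex and }K\cap Q=\emptyset\}.$$

For a single point this is the Tukey depth. In general, $\operatorname{jdepth}(Q,S)>(1-\epsilon)n$ says that $Q$ is a *weak $\epsilon$-net* for $S$. The complement of a halfspace is convex, so

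$$\operatorname{depth}(\pi,S)\ge \operatorname{jdepth}(Q,S)\quad\text{for every flat }\pi\supseteq Q. \tag{1}$$

### 1.1. Related Work

Projecting along any $k$ directions and taking a centerpoint gives a $k$-flat of depth at least $n/(d-k+1)$. This is called the *Rado bound*. Bukh, Matoušek and Nivasch [4] conjectured that the right fraction is $(k+1)/(k+d+1)$, and proved that this fraction is attainable for $k=d-2$. Bukh and Nivasch [5] showed that it cannot be exceeded for $k=1$. A theorem of Klartag [10] gives flats of depth $(1/2-o(1))n$ when the codimension $d-k$ is fixed and $d$ grows.

Much less is known for flats of small dimension. Magazinov and Pór [12] used a topological argument to obtain the fraction

$$\frac{1}{d-k+1}+\frac{1}{3(d-k+1)^3},\qquad 1\le k\le d-2.$$

Blagojević, Karasev and Magazinov [2] proved a version for several measures. We know of no better published bound for $1\le k\le d/2$ in high dimensions. For every fixed $k$ it is $(1+o(1))/d$, asymptotically the same as for a single point.

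Weak nets with a fixed number of points were studied by Aronov et al. [1] and by Mustafa and Ray [14], who found the optimal bound for two points in the plane. For a fixed number of points and $d\to\infty$, the joint depth guaranteed in [14] is again $(1+o(1))n/d$. In the other direction, Matoušek [13] constructed sets in $\mathbb{R}^d$ whose weak $\frac1{50}$-nets all have $e^{\Omega(\sqrt d)}$ points.

On the algorithmic side, Cherapanamjeri [7] computes a point of depth $\Omega(n/d)$ in randomized polynomial time. His algorithm uses the linear transformation of Forster [9], which is also our starting point. Klartag [10] uses a normalization of the same kind.

### 1.2. New Results

Our main theorem says that any constant multiple of the centerpoint bound is achieved by a number of points that does not depend on the dimension. No attempt is made to optimize constants.

**Theorem 1.** *Let $s\ge1$ be an integer, let $d\ge 2^{21}s^3$, and let $S$ be a set of $n\ge1$ points in $\mathbb{R}^d$. Then there is a set $Q$ of at most $(2s)^{9000s}$ points with*

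$$\operatorname{jdepth}(Q,S)>\frac{sn}{d+1}.$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $3\le k<d$ and $S$ is a set of $n$ points in $\mathbb{R}^d$, then there are a set $Q$ of at most $k$ points and a $k$-flat $\pi$ with*

$$\operatorname{depth}(\pi,S)\ge\operatorname{jdepth}(Q,S)\ge c\,\frac{\ln k}{\ln\ln k}\cdot\frac nd.$$

For $k\le d/2$, this exceeds the bound of [12] by a factor that tends to infinity with $k$, uniformly in $d$. It gives no improvement for small $k$, and in particular none for lines.

The proof is constructive. We say that $S$ is in *general position* if no hyperplane contains $d+1$ of its points.

**Theorem 3.** *Fix an integer $s\ge1$. For $d\ge2^{21}s^3$ and a set $S$ of $n\ge2(d+1)$ points in general position in $\mathbb{R}^d$, a set $Q$ as in Theorem 1 can be computed in expected time polynomial in $n$ and $d$, on a randomized real RAM with square roots.*

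Finally, the factor gained in joint depth can only be polylogarithmic in $k$. The following is a version of Matoušek's result [13] at the scale $n/d$.

**Theorem 4.** *Let $d\ge3$ and $k\ge2$. For all sufficiently large $n$, there is a set $S$ of $n$ points in general position in $\mathbb{R}^d$ such that every set $Q$ of at most $k$ points satisfies*

$$\operatorname{jdepth}(Q,S)\le 20(\log_2k)^2\,\frac{n}{d+1}.$$

The idea behind Theorem 1 is as follows. We compute a weighted mean $q$ of $S$, together with a list of $s^{O(1)}$ subsets of $S$, each holding an $O(1/s)$ fraction of the points. Suppose a convex set $K$ avoids $q$ and misses only $O(sn/d)$ points. We show that $\Omega(n/d)$ of the missed points lie in a single subset on the list. We therefore delete each subset in turn and recurse. Along some branch, every failure to hit $K$ deletes $\Omega(n/d)$ more points outside $K$, so there can be only $O(s)$ failures.

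This branching resembles the output-sensitive algorithm of Bremner et al. [3], whose branching factor grows with $d$. The main difficulty is to make the length of our list independent of $d$. We build it from a random sample which needs to be accurate only as seen from most data points. The remaining points form one more subset on the list.

Section 2 constructs the list for a normalized family of vectors. Section 3 applies it to point sets and proves Theorems 1–3. Section 4 proves Theorem 4.

## 2. Isotropic Families of Vectors

Let $X$ be a finite family of vectors in $\mathbb{R}^D$, each given the same weight $\omega>0$. The *weight* of a subfamily $A$ is $w(A)=\omega|A|$, and $W=w(X)$ is the total weight.

*Isotropy.* We call $X$ *isotropic* if $\|x\|\le1$ for all $x\in X$ and

$$\omega\sum_{x\in X}(a\cdot x)(x\cdot b)=a\cdot b\qquad\forall a,b\in\mathbb{R}^D. \tag{2}$$

*Central caps.* A *central cap* is a set $H=\{x\in X: f\cdot x>0\}$, where $f$ is a nonzero vector with $\sum_{x\in X}f\cdot x\ge0$.

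This section shows that every light central cap has constant weight in one of a few small sets.

**Lemma 1.** *Let $X$ be isotropic, let $t\ge1$ be an integer, let $0<\alpha\le1$, and suppose that $W\ge2^{10}t^2/\alpha$. Then there is a list of at most $2^{31}t^6/\alpha^3$ subsets of $X$, each of weight at most $\alpha W$, such that every central cap $H$ with $w(H)\le t$ satisfies $w(H\cap B)\ge1/32$ for some $B$ on the list.*

The proof uses two standard inequalities; see [11], or [16, Lemmas 26.2 and 26.9] for these forms. In both, $\varepsilon_1,\dots,\varepsilon_\ell$ are independent uniform signs.

*Symmetrization.* If $z,z_1,\dots,z_\ell$ are independent uniform elements of $X$, independent of the signs, and $\Psi$ is a finite set of real functions on $X$, then

$$\mathrm{E}\max_{\psi\in\Psi}\Big(\mathrm{E}\,\psi(z)-\frac1\ell\sum_{i=1}^\ell\psi(z_i)\Big)\le\frac2\ell\,\mathrm{E}\max_{\psi\in\Psi}\sum_{i=1}^\ell\varepsilon_i\psi(z_i). \tag{3}$$

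*Contraction.* If $U\subset\mathbb{R}^\ell$ is finite and $\chi_1,\dots,\chi_\ell:\mathbb{R}\to\mathbb{R}$ are 1-Lipschitz, then

$$\mathrm{E}\max_{u\in U}\sum_{i=1}^\ell\varepsilon_i\chi_i(u_i)\le\mathrm{E}\max_{u\in U}\sum_{i=1}^\ell\varepsilon_iu_i. \tag{4}$$

Fix $X$, $t$ and $\alpha$ as in Lemma 1. For $A\subseteq X$, write $m_A=\omega\sum_{y\in A}y$. We first approximate these sums by vectors that can be enumerated. Let $r=2^{14}t^4$. A *test vector* is a vector of the form

$$\frac{j\omega}{r}(y_1+\dots+y_r),\qquad y_1,\dots,y_r\in X,\quad j\in\{0,1,\dots,|X|\},\quad j\omega\le t.$$

Every test vector has norm at most $t$, and $0$ is a test vector.

**Proposition 2.1.** *If $A\subseteq X$ is nonempty and $w(A)\le t$, then some test vector is within distance $1/(128t)$ of $m_A$.*

*Proof.* We use Maurey's sampling argument. Take $j=|A|$ and draw $y_1,\dots,y_r$ independently and uniformly from $A$. The resulting test vector has expectation $m_A$. Its expected squared distance from $m_A$ is at most $t^2/r=1/(128t)^2$. □

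Next, define

$$\varphi(u)=\operatorname{sign}(u)\max\{|u|-\tfrac18,0\},\qquad G_y(m)=\omega\sum_{x\in X}(x\cdot y)\,\varphi(x\cdot m),$$

for $u\in\mathbb{R}$, $y\in X$ and $m\in\mathbb{R}^D$. The function $\varphi$ is 1-Lipschitz. By the Cauchy–Schwarz inequality and (2),

$$|G_y(m)-G_y(m')|\le\omega\sum_{x\in X}|x\cdot y|\,|x\cdot(m-m')|\le\|m-m'\|. \tag{5}$$

Put $\lambda=2^{18}t^4/\alpha^2$ and $\ell=\lceil\lambda W\rceil$. Draw $z_1,\dots,z_\ell$ independently and uniformly from $X$. A test vector $m$ is *unseen* if $|z_i\cdot m|\le1/8$ for all $i$. A vector $y\in X$ is *bad* if $G_y(m)\ge1/(128t)$ for some unseen test vector $m$. Let $B_0$ be the set of bad vectors.

**Lemma 2.** *With probability at least $1/2$, we have $w(B_0)\le\alpha W$.*

*Proof.* Fix $y\in X$, and let

$$\Delta_y=\max_m\Big(G_y(m)-\frac W\ell\sum_{i=1}^\ell(z_i\cdot y)\,\varphi(z_i\cdot m)\Big),$$

where $m$ ranges over the test vectors. Taking $m=0$ shows that $\Delta_y\ge0$. The function $x\mapsto W(x\cdot y)\varphi(x\cdot m)$ has average $G_y(m)$ over $X$, so (3) gives

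$$\mathrm{E}\,\Delta_y\le\frac{2W}{\ell}\,\mathrm{E}\max_m\sum_{i}\varepsilon_i(z_i\cdot y)\,\varphi(z_i\cdot m).$$

Condition on the sample and put $a_i=z_i\cdot y$. Apply (4) with $u_i=a_i(z_i\cdot m)$ and $\chi_i(u)=a_i\varphi(u/a_i)$, where $\chi_i=0$ if $a_i=0$. This removes $\varphi$ from the last expression. Since $\|m\|\le t$, we obtain

$$\mathrm{E}\,\Delta_y\le\frac{2Wt}{\ell}\,\mathrm{E}\Big\|\sum_i\varepsilon_i(z_i\cdot y)z_i\Big\|\le\frac{2Wt}{\ell}\Big(\sum_i\mathrm{E}\,(z_i\cdot y)^2\Big)^{1/2}.$$

By (2), $\mathrm{E}\,(z_i\cdot y)^2=\|y\|^2/W\le1/W$. Hence

$$\mathrm{E}\,\Delta_y\le2t\sqrt{W/\ell}\le2t/\sqrt\lambda.$$

If $m$ is unseen, then $\varphi(z_i\cdot m)=0$ for all $i$. A bad $y$ therefore has $\Delta_y\ge1/(128t)$, and Markov's inequality gives

$$\Pr\{y\text{ is bad}\}\le\frac{256t^2}{\sqrt\lambda}=\frac\alpha2.$$

Thus $\mathrm{E}\,w(B_0)\le\alpha W/2$. A second application of Markov's inequality finishes the proof. □

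*Proof (of Lemma 1).* Fix a sample with $w(B_0)\le\alpha W$. Define the neighborhood of $z_i$ as

$$N_i=\{y\in X:|z_i\cdot y|\ge1/(32t)\}.$$

Taking $a=b=z_i$ in (2) shows that $w(N_i)\le2^{10}t^2$.

Let $g=\lfloor\alpha W/(2^{10}t^2)\rfloor$. By hypothesis $g\ge1$, and so $g\ge\alpha W/(2^{11}t^2)$. Split the neighborhoods into $\lceil\ell/g\rceil$ groups of at most $g$ each. Our list consists of $B_0$ and the union of each group. Every set on it has weight at most $\alpha W$. Since $\ell\le2\lambda W$, its length is at most

$$\frac\ell g+2\le\frac{2^{30}t^6}{\alpha^3}+2\le\frac{2^{31}t^6}{\alpha^3}.$$

Let $H$ be a central cap with $w(H)\le t$, defined by the vector $f$. We may assume that $w(H\cap B_0)<1/32$, since otherwise $B_0$ is the required set. Put

$$L=\omega\sum_{x\in X}|f\cdot x|.$$

Equation (2) shows that $L>0$ and that

$$|f\cdot y|=\Big|\omega\sum_{x\in X}(f\cdot x)(x\cdot y)\Big|\le L\qquad\forall y\in X. \tag{6}$$

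Since the cap is central, $f\cdot m_H\ge L/2$. Let $A=H\setminus B_0$ and $m=m_A$. By (6),

$$f\cdot m\ge L/2-L/32\ge L/4,$$

so $A$ is nonempty. On the other hand, (2), (6) and the inequality $|u|\le\frac18+|\varphi(u)|$ give

$$f\cdot m=\omega\sum_{x\in X}(f\cdot x)(x\cdot m)\le\frac L8+L\,\omega\sum_{x\in X}|\varphi(x\cdot m)|.$$

It follows that $\omega\sum_x|\varphi(x\cdot m)|\ge1/8$. Since $u\varphi(u)\ge|\varphi(u)|/8$ for every $u$,

$$\omega\sum_{y\in A}G_y(m)=\omega\sum_{x\in X}(x\cdot m)\,\varphi(x\cdot m)\ge\frac1{64}.$$

As $w(A)\le t$, some $y\in A$ has $G_y(m)\ge1/(64t)$.

By Proposition 2.1, there is a test vector $m'$ with $\|m-m'\|\le1/(128t)$. By (5), $G_y(m')\ge1/(128t)$. But $y$ is not bad, so $m'$ is not unseen. Hence some $i$ has $|z_i\cdot m'|>1/8$, and therefore $|z_i\cdot m|>1/16$. For this $i$,

$$\frac1{16}<\omega\sum_{x\in A}|z_i\cdot x|\le w(A\cap N_i)+\frac{w(A)}{32t}\le w(H\cap N_i)+\frac1{32}.$$

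So $w(H\cap N_i)>1/32$, and $N_i$ is contained in a set on the list. □

## 3. Deep Sets and Deep Flats

To apply Lemma 1 to a point set, we turn its points into an isotropic family. Throughout this section, $D=d+1$, $s\ge1$ is an integer, and $d\ge2^{21}s^3$, except where the proof of Theorem 2 says otherwise.

*Lifting.* For $p\in\mathbb{R}^d$, write $\hat p=(p,1)\in\mathbb{R}^D$. Let $R\subset\mathbb{R}^d$ be a finite set of at least $D$ points in general position. Any $D$ of its lifted points are linearly independent.

*The Forster transform.* For such a set of vectors, Forster's theorem [9] gives an invertible matrix $T$ for which the unit vectors $u_p=T\hat p/\|T\hat p\|$ satisfy $\sum_{p\in R}u_pu_p^{\top}=(|R|/D)I$. We need only the weaker property

$$\Sigma:=\frac{2D}{|R|}\sum_{p\in R}u_pu_p^{\top}\succeq I. \tag{7}$$

Take a Cholesky factorization $\Sigma=FF^{\top}$ and let $x_p=F^{-1}u_p$. Then $\|x_p\|^2=u_p^{\top}\Sigma^{-1}u_p\le1$. The vectors $x_p$ form an isotropic family with

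$$\omega=\frac{2D}{|R|},\qquad W=2D.$$

*The center.* We have $x_p=c_pF^{-1}T\hat p$, where $c_p=1/\|T\hat p\|>0$. Define

$$q(R)=\frac{\sum_{p\in R}c_p\,p}{\sum_{p\in R}c_p}\in\operatorname{conv}(R).$$

**Lemma 3.** *Let $R$ be as above. There is a list $\mathcal B(R)$ of at most $(2s)^{67}$ subsets of $R$, each of size at most $|R|/(256s)$, with the following property. If $K$ is convex, $q(R)\notin K$ and $|R\setminus K|\le2s|R|/D$, then*

$$|B\setminus K|\ge\frac{|R|}{64D}\quad\text{for some }B\in\mathcal B(R).$$

*Proof.* Identify $p$ with $x_p$, and apply Lemma 1 with $t=4s$ and $\alpha=1/(256s)$. This is allowed because $W=2D\ge2^{22}s^3=2^{10}t^2/\alpha$. The resulting list has length at most $2^{67}s^9\le(2s)^{67}$, and its sets have the stated size.

Let $K$ be as in the statement. The set $\operatorname{conv}(R\cap K)$ is nonempty and compact, and does not contain $q(R)$. So there is an affine function $h$ with $h(q(R))>0$ and $h\le0$ on $R\cap K$.

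Since $F^{-1}T$ is invertible, there is a vector $f$ with $f\cdot x_p=c_ph(p)$ for all $p\in R$. It satisfies

$$\sum_{p\in R}f\cdot x_p=h(q(R))\sum_{p\in R}c_p>0.$$

Hence $H=\{p\in R:h(p)>0\}$ is a central cap. It is contained in $R\setminus K$, so $w(H)\le\omega\cdot2s|R|/D=t$. By Lemma 1, some listed set $B$ satisfies

$$|B\setminus K|\ge|B\cap H|\ge\frac1{32\omega}=\frac{|R|}{64D}.\qquad\square$$

### 3.1. Analysis of the Depth

*Proof (of Theorem 1).* First suppose that $S$ is in general position and $n\ge2D$. We build a rooted tree whose nodes are subsets of $S$. The root, at level $0$, is $S$. A node $R$ at a level less than $128s$ has one child $R\setminus B$ for each $B\in\mathcal B(R)$.

Each step deletes at most $n/(256s)$ points. Every node therefore has at least $n/2\ge D$ points, and Lemma 3 applies to it. Let

$$Q=\{q(R):R\text{ is a node of the tree}\}.$$

Then $|Q|\le(2s)^{67(128s+1)}\le(2s)^{9000s}$.

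Suppose that a convex set $K$ avoids $Q$ and that $|S\setminus K|\le sn/D$. At every node $R$ we have $q(R)\notin K$ and $|R\setminus K|\le2s|R|/D$. By Lemma 3, some $B\in\mathcal B(R)$ has

$$|B\setminus K|\ge\frac{|R|}{64D}\ge\frac{n}{128D}.$$

Start at the root, choose such a set $B$, and move to the child $R\setminus B$. Continue to level $128s$ and choose one last set there. The $128s+1$ chosen sets are pairwise disjoint, so

$$|S\setminus K|\ge(128s+1)\frac{n}{128D}>\frac{sn}{D}.$$

This contradiction proves the theorem in the present case.

Now let $S$ be arbitrary. For $0<\eta<1$, replace each point by $2D$ points within distance $\eta$ of it, so that the resulting set $S_\eta$ is in general position. The first part gives a set $Q_\eta\subset\operatorname{conv}(S_\eta)$. Repeating points if necessary, regard $Q_\eta$ as a tuple of length $(2s)^{9000s}$. These tuples are bounded, so they converge to a tuple $Q$ along some sequence $\eta\to0$.

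Let $K$ be convex with $|S\setminus K|\le sn/D$, and put $K'=\operatorname{conv}(S\cap K)$. The closed $\eta$-neighborhood of $K'$ is convex and misses at most $s|S_\eta|/D$ points of $S_\eta$. It therefore contains an entry of $Q_\eta$. Along a subsequence, this entry has a fixed index. Since $K'$ is compact, the corresponding entry of $Q$ lies in $K'\subseteq K$. □

*Proof (of Theorem 2).* Here we assume only that $3\le k<d$. Any $k$ points lie on a $k$-flat, so by (1) it suffices to find $Q$.

If $k<2^{9000}$, let $Q$ consist of a centerpoint. Its joint depth is at least $n/(2d)$. This is enough when $c$ is small, because $\ln k/\ln\ln k$ is bounded in this range.

Otherwise, let $s$ be the largest positive integer with $(2s)^{9000s}\le k$. Then $d>k\ge2^{21}s^3$, so Theorem 1 gives at most $k$ points of joint depth greater than $sn/(2d)$. By the choice of $s$,

$$s\le\ln k<9000(s+1)\ln(2s+2),$$

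which implies $s=\Omega(\ln k/\ln\ln k)$. □

### 3.2. Analysis of the Running Time

We use the approximate Forster transform of Diakonikolas, Tzamos and Kane [8], with error parameter $1/2$. Given $N$ nonzero vectors in $\mathbb{R}^D$, their randomized algorithm performs a number of operations polynomial in $N$ and $D$. With high probability it returns either an invertible matrix $T$ for which the normalized images satisfy (7), or a proper linear subspace $V$ containing more than $N\dim(V)/D$ of the vectors.

*Proof (of Theorem 3).* For fixed $s$, the tree of Section 3.1 has a constant number of nodes. Consider one node $R$.

By general position, a proper subspace $V$ contains at most $\dim V\le|R|\dim(V)/D$ lifted points. The algorithm of [8] therefore finds $T$ with high probability. We check (7) by Gaussian elimination and repeat if it fails. We then compute the vectors $x_p$ and the point $q(R)$.

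It remains to compute $\mathcal B(R)$. The sample in Section 2 has $\ell=O(s^6d)$ elements, and there are at most $(n+1)n^r=n^{O(s^4)}$ test vectors. Hence $B_0$ can be computed from its definition in polynomial time. We redraw the sample until $w(B_0)\le\alpha W$. By Lemma 2, the expected number of attempts is at most 2. The neighborhoods and their unions are then computed directly. □

## 4. An Upper Bound on Joint Depth

As in Matoušek's construction [13], we use independent coordinates whose values are spread over many scales. Exponential random variables make the calculation short.

*Proof (of Theorem 4).* Let $D=d+1\ge4$ and $b=\log_2D$. Identify $\mathbb{R}^d$ with the hyperplane $x_1+\dots+x_D=1$ in $\mathbb{R}^D$, and let $P$ be the open simplex in which all coordinates are positive. Take independent exponential random variables $\xi_1,\dots,\xi_D$ with mean 1, and let $\mu$ be the distribution of

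$$x=\frac{(\xi_1^{-b},\dots,\xi_D^{-b})}{\xi_1^{-b}+\dots+\xi_D^{-b}}.$$

This distribution has a density on $P$.

Unions of at most $k$ halfspaces have finite VC-dimension. By the uniform convergence theorem of Vapnik and Chervonenkis [17], for all large $n$ there is a set $S\subset P$ of $n$ points in general position such that

$$\frac{|S\cap U|}{n}\le\mu(U)+\frac1{2D} \tag{8}$$

for every such union $U$.

Let $Q$ have at most $k$ points. The convex set we construct lies in $P$, so we may discard the points of $Q$ outside $P$. For $q\in Q$, put

$$a_i(q)=\frac{q_i^{-1/b}}{\sum_{j}q_j^{-1/b}}.$$

Call $i$ *low* for $q$ if $a_i(q)\le2/D$. At least half of the indices are low for each $q$. Thus, for any subset of $Q$, some index is low for at least half of its points. Choosing greedily, we obtain a set $J$ of at most $\log_2k+1$ indices that contains a low index for every $q\in Q$.

Fix $q\in Q$ and a low index $i\in J$ for it, and abbreviate $a_j=a_j(q)$. The halfspace

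$$H_q=\Big\{x:\frac{x_i}{q_i}\ge\frac1D\sum_j\frac{x_j}{q_j}\Big\}$$

contains $q$. If the random point $x$ lies in $H_q$, then $x_i/q_i\ge x_j/(Dq_j)$ for all $j\ne i$. Taking $b$th roots and using $D^{1/b}=2$, we get $a_i/\xi_i\ge a_j/(2\xi_j)$. Therefore

$$\xi_j\ge\frac{a_j\xi_i}{2a_i}\ge\frac{Da_j\xi_i}{4}\qquad\forall j\ne i.$$

Since $a_i\le2/D\le1/2$, independence gives

$$\Pr\{x\in H_q\mid\xi_i=u\}\le e^{-D(1-a_i)u/4}\le e^{-Du/8}.$$

With $\tau=8(\ln k)/D$, it follows that

$$\Pr\{x\in H_q\text{ and }\xi_i>\tau\}\le\int_\tau^\infty e^{-Du/8}\,du=\frac8{kD}.$$

Let $U=\bigcup_{q\in Q}H_q$. Each $i\in J$ has $\Pr\{\xi_i\le\tau\}\le\tau$, so

$$\mu(U)\le|J|\tau+\frac8D\le\frac{8(\log_2k+1)\ln k+8}{D}\le\frac{19.1(\log_2k)^2}{D}.$$

The set $P\setminus U$ is convex and avoids $Q$. By (8), it misses at most $20(\log_2k)^2\,n/D$ points of $S$. □

## 5. Concluding Remarks

The results above show that

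1. for $3\le k<d$, every $n$-point set in $\mathbb{R}^d$ has a $k$-flat of depth $\Omega\big(\frac{\log k}{\log\log k}\cdot\frac nd\big)$, so the Rado bound is not asymptotically tight for any sufficiently large fixed $k$;
2. in the same range, the joint depth that $k$ points can guarantee on large point sets lies between $\Omega\big(\frac{\log k}{\log\log k}\cdot\frac nd\big)$ and $O\big(\log^2k\cdot\frac nd\big)$; and
3. for $n\ge2(d+1)$ points in general position and sufficiently large $d$, a constant number of points beating the centerpoint bound by any fixed factor can be found in expected polynomial time.

Several questions remain. Our constants are far too large to decide whether a line, or a pair of points, always beats the centerpoint bound by a constant factor. The gap between $\log k/\log\log k$ and $\log^2k$ for joint depth is open. Finally, Theorem 4 does not apply to flats, whose guaranteed depth may grow much faster with $k$. It does show that such growth cannot be proved from inequality (1) alone with $|Q|\le k+1$.
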